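\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\paraG}[1]{\paragraph{#1.}}

\begin{document}

\title{Distributed Medium Access without Messages:\\ A Trichotomy for the Worst-Case Backlog}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $n\ge2$ queues share a wireless medium whose interference graph $G$ is connected. Shah, Shin and Tetali showed that the nodes can stabilize every load below capacity without exchanging messages, provided a silent node senses which of its neighbors attempt to transmit. We ask how large the queues must be under this feedback when the arrivals are chosen in advance by an adversary, subject to load $1-\eps$ and burstiness $b$.

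The answer depends on the structure of $G$. For fixed $G$ and $b\ge8$, the least worst-case expected backlog over all randomized algorithms is $\Theta(\eps^{-1/2})$ if $G$ is complete bipartite, and $\Theta(\eps^{-1})$ if $G$ has an odd cycle. For every other bipartite graph it lies between $\eps^{-3/5+o(1)}$ and $\eps^{-\alpha-o(1)}$, where $\alpha=(\sqrt5-1)/2\approx0.618$. By contrast, one free bit per slot between neighbors makes the backlog independent of $\eps$. Our algorithms for bipartite graphs are tuned to $G$, $\eps$ and $b$. The bound $O(\eps^{-1})$ is attained on all graphs by a single algorithm that knows none of these.
\end{abstract}

\section{Introduction}

The network is a connected graph $G=(V,E)$ with $n\ge2$ nodes, each holding a queue. All nodes start at time $0$ with empty queues. In every slot $\tau$ each node either attempts to transmit or stays silent, and it may attempt even when its queue is empty. An attempt succeeds if no neighbor attempts. The vector $\sigma(\tau)$ of successes therefore lies in the set $\cI(G)\subset\{0,1\}^n$ of independent sets. At the end of the slot $A_i(\tau)\in\{0,1\}$ packets arrive at node $i$, so that
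\[
Q_i(\tau+1)=\big(Q_i(\tau)-\sigma_i(\tau)\big)^++A_i(\tau).
\]

The feedback is that used by the algorithm of Shah, Shin and Tetali \cite{SST}. A node sees its own arrivals. If it attempts, it learns whether it succeeded. If it is silent, it learns which neighbors attempted. Packets carry no control bits and there is no side channel. An \emph{algorithm} tells each node how to act on these observations, the slot number and private random bits.

For $x\in\mathbb R_+^n$ write $|x|=\sum_ix_i$, and let
\[
\|x\|=\min\Big\{\sum_{\sigma\in\cI(G)}\alpha_\sigma:\ \sum_\sigma\alpha_\sigma\sigma=x,\ \alpha_\sigma\ge0\Big\}
\]
be the time needed to clear $x$ by a fractional schedule. The closed capacity region is $\{\lambda:\|\lambda\|\le1\}$. Write $A[s,t)=\sum_{s\le\tau<t}A(\tau)$.

\begin{definition}[Optimal backlog]
An arrival sequence is \emph{$(\eps,b)$-bounded} if
\[
\|A[s,t)\|\le(1-\eps)(t-s)+b\qquad\text{for all }s<t.
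\]
The \emph{worst-case backlog} of an algorithm is the supremum of $\E|Q(\tau)|$ over all $\tau$ and all deterministic $(\eps,b)$-bounded sequences. The \emph{optimal backlog} $\cB_G(\eps,b)$ is its infimum over all algorithms, which may depend on $G$, $\eps$, $b$ and the identity of the node.
\end{definition}

This is the leaky-bucket adversary of adversarial queueing theory \cite{BKRSW,AAF}, taken to be oblivious to the algorithm's random bits. A footnote in \cite{SST} considers adversarial arrivals dominated by one fixed rate vector. Here the rates may move around the capacity region, so the nodes have to keep track of one another's demand. Our lower bounds use this freedom.

\subsection{Prior Work}

Polynomial back-off is stable throughout the capacity region on complete graphs \cite{HLR} and under bipartite matching constraints \cite{GM}. For general graphs, carrier sensing algorithms were given by Rajagopalan, Shah and Shin \cite{RSS} and by Jiang and Walrand \cite{JW}. The first of these has neighbors exchange a bit per unit time. Shah, Shin and Tetali \cite{SST} removed the exchange by letting each node learn its neighbors' weights from their transmissions. They proved positive recurrence under Bernoulli arrivals, but gave no estimate of the backlog. Lower bounds on delay are known for particular families of access rules \cite{BBL} and, under complexity assumptions, for polynomial-time algorithms \cite{STT}.

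The closest work concerns deterministic algorithms on the complete graph. Chlebus, Kowalski and Rokicki \cite{CKR} showed that at load exactly $1$ bounded queues are possible with control bits in packets and impossible without them. For a weaker adversary, they found that control bits can be dispensed with for two stations but not for three. This is an early sign of the role that odd cycles play below. Anantharamu, Chlebus, Kowalski and Rokicki \cite{ACKR} obtained backlog $O(n/\eps+b)$ without control bits, and conjectured that some divergence as $\eps\to0$ is unavoidable. On general networks, adversarial stability has been studied for the centralized max-weight rule \cite{AJS} and for fixed transmission schedules \cite{CGJK}. We know of no earlier bounds on the growth of $\cB_G(\eps,b)$ that distinguish between connected graphs.

\subsection{Our Contribution}

By \cite{SST}, giving up messages costs nothing in throughput. We determine what it costs in backlog, up to a small gap for one class of graphs. For fixed $G$ and $b\ge8$, the growth of $\cB_G(\eps,b)$ as $\eps\to0$ is as follows.
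\begin{center}
\begin{tabular}{l|l}
connected graph $G$ & exponent of $1/\eps$\\ \hline
complete bipartite & $1/2$\\
bipartite, not complete bipartite & between $3/5$ and $(\sqrt5-1)/2\approx0.618$\\
not bipartite & $1$
\end{tabular}
\end{center}
With one free bit per slot between neighbors, the exponent is $0$ on every graph. For deterministic algorithms without messages it is $1$ on every graph, which gives the rate of the divergence conjectured in \cite{ACKR}. Randomization thus improves the order of the backlog exactly when $G$ is bipartite.

We also give one algorithm, for anonymous nodes that know nothing about the graph or the traffic, whose backlog is $O(b+1/\eps)$ on each fixed graph. Under Bernoulli arrivals its mean backlog is $O(1/\eps)$. Our results concern information, and we do not restrict local computation or memory.

Several tools are borrowed. Signalling by attempts is as in beeping networks \cite{CK}. Scheduling from a decomposition of the backlog is related to queue-proportional scheduling \cite{SNC}. Rounding against a common random threshold is a standard device \cite{KT}, and we shorten shared randomness as Newman does \cite{Newman}. The $3/5$ bound draws on the link between monotonicity and conservation found by Crandall and Tartar \cite{CT}, and on the binary search used in monotonicity testing \cite{EKKRV}.

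\subsection{Organization}

Section~\ref{sec:algo} describes the graph-oblivious algorithm and states the results. Section~\ref{sec:overview} explains where the exponents come from, and Section~\ref{sec:prelim} collects tools. The algorithm is analyzed in Section~\ref{sec:general}. Section~\ref{sec:upper} proves the upper bounds for bipartite graphs and Section~\ref{sec:lower} the lower bounds.

\section{An Algorithm and the Optimal Backlog}\label{sec:algo}

Suppose first that the nodes know $G$ and their places in it. They can then hold a \emph{conference}, in which each node tells $k$ bits to all others in $2n^2k$ slots. The list of $nk$ bits is gathered along a spanning tree and sent back down. One node speaks at a time, with an attempt standing for $1$ and silence for $0$.

Our algorithms keep their own account of each queue, which ignores successes that occur during signalling. The true queue never exceeds the account, so in upper bounds we identify the two.

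For $q\neq0$, fix a basic optimal solution of the program defining $\|q\|$, and let $\sigma^*(q)$ be an independent set with the largest coefficient in it. Put $\sigma^*(0)=0$. Let
\[
N=2^{10}n^4\,n!,\qquad c=2n^2\lceil\log_22N\rceil,
\]
and note that $c\le34n^4\le N/4$.

\paraG{The core} The nodes keep a common unit $u$, initially $1$, and repeat the following round.
\begin{itemize}
\item[1.] In a conference of $c$ slots, node $i$ announces $m_i=\lfloor Q_i/u\rfloor$, where $Q_i$ is its queue at the start of the round. Let $q=um$.
\item[2.] The set $\sigma^*(q)$ transmits for $\ell=\lfloor\|q\|/(4n)\rfloor$ slots.
\item[3.] If $\max_im_i\ge N$, then $u$ is doubled. If $\max_im_i<N/4$ and $u>1$, then $u$ is halved.
\end{itemize}
We shall see that always $m_i<2N$, so $c$ slots suffice.

\paraG{Learning the graph} The slots $2^3,3^3,4^3,\dots$ are reserved for a set-up procedure, and the core runs in the other slots. Each node holds a \emph{configuration}, initially empty. It consists of a labelled graph, the node's own label, and the stage at which these were adopted. Stage $k=1,2,\dots$ of the set-up is as follows.
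\begin{itemize}
\item[1.] To pass a bit to their neighbors, the nodes repeat a two-slot exchange $k$ times. In each exchange a node listens with probability $1/2$. Otherwise it attempts in the first slot for $0$ or in the second for $1$.
\item[2.] Each node draws a random $k$-bit name and passes it on. Its \emph{record} consists of its name, its neighbors' names and its configuration. Then, $k$ times over, each node passes on all records it knows, padded or cut to a fixed length $O(k^3)$.
\item[3.] A node keeps its configuration if the records show that all nodes adopted the same graph at the same stage, with labels that identify it with the graph the records describe. Otherwise it adopts the latter graph, labelled in the order of the names, and restarts the core with its account reset to zero. If the records do not describe a connected graph on at most $k$ nodes, it empties its configuration and suspends the core.
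\end{itemize}

We now state the results. Unless we say otherwise, implied constants depend only on $G$.

\begin{theorem}\label{thm:main}
Let $G$ be connected with $n\ge2$, let $0<\eps\le1/2$, and let $b\ge8$ be an integer.
\begin{itemize}
\item[(a)] If $G$ is complete bipartite, then $\cB_G(\eps,b)=\Theta\big(b+\sqrt{b/\eps}\big)$.
\item[(b)] If $G$ is bipartite but not complete bipartite, then for fixed $b$, as $\eps\to0$,
\[
\eps^{-3/5+o(1)}\le\cB_G(\eps,b)\le\eps^{-(\sqrt5-1)/2-o(1)}.
\]
\item[(c)] If $G$ is not bipartite, then $\cB_G(\eps,b)=\Theta(b+1/\eps)$.
\end{itemize}
The lower bounds hold even if the nodes share random bits. Those in (a) and (c) hold even if every node observes all attempts in the network. Among deterministic algorithms, the optimal backlog is $\Theta(b+1/\eps)$ in all three cases.
\end{theorem}

\begin{theorem}\label{thm:algo}
Let $G$ be connected with $n\ge2$, $0<\eps\le1/2$ and $b\ge1$. The worst-case backlog of the algorithm above is at most $Cn^5(\log n)/\eps+C_nb$, where $C$ is absolute and $C_n$ depends only on $n$. If instead the vectors $A(\tau)$ are independent and $\|\E A(\tau)\|\le1-\eps$ for all $\tau$, then $\sup_\tau\E|Q(\tau)|\le C_n/\eps$.
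\end{theorem}

The following benchmark shows that the growth in Theorem~\ref{thm:main} is due to the lack of messages.

\begin{proposition}\label{prop:central}
A centralized scheduler can keep $|Q(\tau)|=O(b)$ on all $(0,b)$-bounded sequences with $b\ge1$. So can nodes that know $G$ and may send each neighbor one free bit per slot.
\end{proposition}

\section{Proof of Theorem \ref{thm:main}: An Overview}\label{sec:overview}

This section is informal. If the backlog is to stay below $M$, the schedule must follow the demand over periods of about $M$ slots. A saturated constraint can afford to waste only an $\eps$ fraction of the slots. Holding a conference in every period thus requires $M\gtrsim1/\eps$. To do better, the nodes must change the schedule simultaneously without telling each other.

\paraG{An edge} The two ends of a saturated edge see complementary arrivals, up to an error $b$. If they compare their demands with a common random threshold, they disagree with probability about $b/M$ per period. The fraction of wasted slots is then $b/M^2$, which gives $M\approx\sqrt{b/\eps}$.

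\paraG{An odd cycle} On a saturated odd cycle only the sum of three or more demands is fixed, and no node can infer the demand of another. Six arrival patterns suffice to show that every period wastes a slot with constant probability.

\paraG{A path on four nodes} Fix $b$, and let both outer edges be saturated. The middle edge forces each outer pair to turn demand into service by a \emph{monotone} rule, and a monotone rule cannot take back its rounding errors. Suppose demands are rounded to multiples of $K$. Then a pair disagrees about once in $K$ periods, and its errors over that time add up to $K^{3/2}$. Hence $K\lesssim M^{2/3}$ and $\eps\gtrsim M^{-5/3}$.

\paraG{General bipartite graphs} Rounding errors have to be repaid from whatever idle time the traffic leaves on each edge, and reclaiming an idle interval costs a conference. We therefore round coarsely on rare occasions, which gathers idle time into long intervals. Coarse rounding makes errors of its own, and these are repaid by still coarser rounding. The scales obey the Fibonacci recursion, which produces the golden ratio.

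\section{Preliminaries: Schedules, Alarms and Tail Bounds}\label{sec:prelim}

\subsection{The Heaviest Independent Set}

Since $\cI(G)$ is closed under subsets, duality gives $\|x\|=\max_{a\in\mathcal A}a\cdot x$. Here $\mathcal A$ is the vertex set of the polytope $\{a\ge0:a\cdot\sigma\le1\text{ for all }\sigma\in\cI(G)\}$. In particular $\|\cdot\|$ is monotone and subadditive, and $\max_ix_i\le\|x\|\le|x|$.

\begin{lemma}\label{lem:heavy}
Let $a\in\mathcal A$ and $\Delta=1-a\cdot\sigma^*(q)$. Then $\Delta=0$ or $\Delta\ge1/n!$, and $a\cdot q\le(1-\Delta/n)\|q\|$. Moreover $q_i\ge\|q\|/n$ for every $i\in\sigma^*(q)$.
\end{lemma}
\begin{proof}
By Cramer's rule the entries of $a$ have a common denominator at most $n!$. A basic solution has at most $n$ nonzero coefficients, so the coefficient of $\sigma^*(q)$ is at least $\|q\|/n$. This gives the last two claims.
\end{proof}

\subsection{Alarms}\label{sec:alarm}

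The bipartite algorithms divide time into \emph{cells} of at least $2n+2$ slots, with boundaries known to all. In a normal cell there is no collision, and each node is either silent or transmits from one of the first three slots to the end. After the first slot any node may \emph{raise an alarm}.

A node is \emph{alarmed} once it has raised an alarm, suffered a collision, or heard a neighbor stop transmitting inside the cell. An alarmed node attempts exactly in the odd slots of the cell. If a node is alarmed by the end of slot $2m\ge4$, then each neighbor is alarmed by the end of slot $2m+2$, since it either collides or hears the stop. So all nodes are alarmed by the end of slot $2n+2$. They may then hold a conference, after which they replay the cell with an agreed schedule. An alarm thus costs $O(1)$ slots plus the conference, and a cell without an alarm has no overhead.

\subsection{Tail Bounds}

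We use the following standard facts.
\begin{itemize}
\item[(T1)] (Bernstein.) A sum of independent centered variables, bounded by $1$ in absolute value and of total variance $v$, exceeds $t>0$ with probability at most $\exp(-t^2/(2v+t))$.
\item[(T2)] (Hoeffding's supermartingale.) If $Y_d$ are the partial sums of independent centered variables bounded by $2$ in absolute value, then $\E\sup_{d\ge0}(Y_d-\mu d)\le2/\mu$ for $\mu>0$.
\item[(T3)] (Kingman \cite{Kingman}.) The supremum of a random walk with i.i.d.\ steps of mean $-\mu<0$ and variance $v$ has mean at most $v/(2\mu)$.
\item[(T4)] (Erd\H{o}s \cite{Erdos}.) If at least $m$ of the numbers $|d_k|$ are at least $a$, then $\sum_k\pm d_k$, with independent fair signs, lies in a given open interval of length $2a$ with probability $O(m^{-1/2})$.
\end{itemize}

\section{Proof of Theorem \ref{thm:algo}}\label{sec:general}

We begin with the benchmark, whose proof contains the main idea.

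\begin{proof}[Proof of Proposition~\ref{prop:central}]
Serve $\sigma^*(Q(\tau))$ in slot $\tau$. By Lemma~\ref{lem:heavy} only nonempty queues are served. For $t>0$ choose $a\in\mathcal A$ with $a\cdot Q(t)=\|Q(t)\|$. Let $s<t$ be the last slot with $a\cdot\sigma(s)<1$; slot $0$ is such a slot. Then
\[
\|Q(t)\|\le a\cdot Q(s)+a\cdot A[s,t)-(t-s-1)\le\Big(1-\frac1{n\,n!}\Big)\|Q(s)\|+b+1.
\]
By induction $\|Q(t)\|\le n\,n!\,(b+1)$. The argument does not use $A_i(\tau)\le1$.

With free bits, use periods of $p$ slots. In each period the nodes flood their arrival counts for the preceding one. This takes $O(n^2\log p)\le p$ slots if $p$ is large enough in terms of $n$. All nodes then simulate the centralized rule on the delayed arrivals, which are $(0,b+p)$-bounded.
\end{proof}

Now consider the core on its own, started at time $0$ with the correct graph. We allow up to two arrivals per node and slot. Let $\kappa=1/(2n\,n!)$.

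\begin{lemma}\label{lem:core}
All announcements are less than $2N$. Let $0<\delta\le1$ and $\Gamma=16nc/\delta$. For every round start $t>0$ there is an earlier round start $s$ such that
\begin{equation}\label{eq:core}
\|Q(t)\|\le\max\big\{2\Gamma,(1-\kappa)\|Q(s)\|\big\}+\|A[s,t)\|-(1-\delta)(t-s).
\end{equation}
\end{lemma}
\begin{proof}
Let $x=\max_iQ_i$ at the start of a round. We claim that $x<2Nu$, and that $x\ge Nu/8$ if $u>1$. This holds initially. If it holds for one round, then the new unit $u'$ satisfies $x<Nu'$, and $x\ge Nu'/4$ if $u'>1$. Since $\ell\le x/4$, the next value of $x$ lies in $[3x/4,\,3x/2+2c]$. As $c\le N/4$, the claim persists. It implies $m_i<2N$ and
\begin{equation}\label{eq:quant}
|Q-q|\le n(u-1)\le8n\|Q\|/N.
\end{equation}
By Lemma~\ref{lem:heavy}, step 2 never serves an empty queue.

Choose $a\in\mathcal A$ with $a\cdot Q(t)=\|Q(t)\|$. If a round starts with $\|Q\|\ge\Gamma$, then $\|q\|\ge\Gamma/2$ and $\ell\ge c/\delta$, so $\ell\ge(1-\delta)(c+\ell)$. Call such a round \emph{good} if also $a\cdot\sigma^*(q)=1$. Let $s$ be the start of the last round before $t$ that is not good; the first round is not. With $q$, $\ell$ and $\Delta=1-a\cdot\sigma^*(q)$ taken from this round,
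\[
a\cdot Q(t)\le\big[a\cdot Q(s)-\ell(1-\Delta)+(1-\delta)(c+\ell)\big]+a\cdot A[s,t)-(1-\delta)(t-s).
\]
If $\|Q(s)\|<\Gamma$, the bracket is at most $\Gamma+c+\ell\le2\Gamma$. Otherwise $\Delta\ge1/n!$. By Lemma~\ref{lem:heavy} and \eqref{eq:quant}, the bracket is then at most
\[
a\cdot Q(s)+\ell\Delta\le\Big(1-\frac{3\Delta}{4n}\Big)\|q\|+\frac{8n}{N}\|Q(s)\|\le(1-\kappa)\|Q(s)\|.\qedhere
\]
\end{proof}

\paraG{The set-up} Stage $k$ \emph{succeeds} if $k\ge n$, the names are distinct and no bit is missed. A given neighbor misses a given bit with probability $(3/4)^k$. So stage $k\ge n$ fails with probability at most $\mathrm{poly}(k)(3/4)^k$, and it ends by time $\mathrm{poly}(k)$.

After a successful stage all nodes hold the same correct records. Either they all keep a common correct configuration, or they all adopt one. Later successful stages change nothing. Hence from some time $t_0$ onward, with $\E t_0$ bounded in terms of $n$, the nodes run a single correct copy of the core. The packets that arrived earlier add at most $nt_0$ to the backlog.

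Delete the set-up slots from the time axis, and credit their arrivals to the following slots. An interval of $d$ remaining slots absorbs at most $(2d)^{1/3}+1\le\eps d/2+O(\eps^{-1/2})$ set-up slots. The core therefore sees $(\eps/2,b')$-bounded arrivals with $b'=b+O(\eps^{-1/2})$, and at most two arrivals per node and slot.

\paraG{Adversarial arrivals} Take $\delta=\eps/2$ in \eqref{eq:core}. By induction $\|Q\|\le2\Gamma+b'/\kappa$ at every round start. Within a round each queue is at most $3x/2+2c$. Since $c=O(n^3\log n)$, the expected backlog is at most $Cn^5(\log n)/\eps+C_n(b+\eps^{-1/2})$. The first claim follows from $C_n\eps^{-1/2}\le C_n^2+1/\eps$.

\paraG{Independent arrivals} Now the means are $(\eps/2,b')$-bounded with $b'=O(\eps^{-1/2})$. Take $\delta=\eps/4$, fix $t$, and let $s_0$ be the start of the round containing $t$. Iterate \eqref{eq:core} until the maximum equals $2\Gamma$. This gives times $s_0>s_1>\cdots$ with
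\[
\|Q(s_0)\|\le2\Gamma+\sum_j(1-\kappa)^jy_j,\qquad y_j=\|A[s_{j+1},s_j)\|-(1-\delta)(s_j-s_{j+1}).
\]
The sum is a convex combination of the partial sums $y_0+\dots+y_j$, and the $j$th has weight at most $(1-\kappa)^j$. Let $Y(d)$ be the $\ell_1$ distance of $A[t-d,t)$ from its mean. Then
\[
y_0+\dots+y_j\le\delta(t-s_0)+(j+1)b'+\sup_{0\le d\le t}\big(2(j+1)Y(d)-\delta d\big).
\]
By (T2), applied to each coordinate and sign, the supremum has mean $O((j+1)^2/\delta)$. Also $t-s_0\le c+\|Q(s_0)\|/4$. Summing over $j$ gives $\E\|Q(s_0)\|=O(1/\eps)$, with a constant depending only on $n$. This completes the proof of Theorem~\ref{thm:algo}.

Theorem~\ref{thm:algo} gives the upper bound in Theorem~\ref{thm:main}(c). The core alone gives the deterministic upper bound.

\section{Proof of Theorem \ref{thm:main}: Upper Bounds for Bipartite Graphs}\label{sec:upper}

Call the two sides of $G$ left and right, and let $\beta=3(b+1)$.

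\subsection{Reduction to Finite Sessions}

A \emph{scheme} runs for a session of $m$ frames, starts empty and may use shared random bits. Each frame lasts $g$ slots plus the overhead of its alarms. Put $L=gm$. At the start of frame $k$, node $i$ is handed $z_i(k)\in\{0,\dots,g\}$ packets. The input satisfies
\begin{equation}\label{eq:input}
\sum_{k\in I}\big(z_i(k)+z_j(k)\big)\le g|I|+\beta
\end{equation}
for every edge $ij$ and every interval $I$ of frames. The \emph{cost} $Z$ of a session is its total overhead plus its largest backlog.

\begin{lemma}\label{lem:session}
There is a constant $C_0=C_0(G)$ with the following property. Suppose that on every input a scheme has $Z\le L^2$ always and $\Pr(Z>M)\le L^{-4}$, where $M\ge g+b+\log L$. If $\eps L\ge C_0M$, then $\cB_G(\eps,b)=O(M)$.
\end{lemma}
\begin{proof}
There are at most $2^{nL}$ inputs. By Hoeffding's inequality and a union bound, there is a list of $nL^9$ values of the shared bits such that, for every input, at most a fraction $2L^{-4}$ of the list gives $Z>M$.

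Run sessions one after another. Each opens with a conference in which one node announces a uniform index into the list. It closes with a conference announcing the leftover packets, which are then sent one at a time. Count these steps as overhead of the first and last frames.

Let $T=g/(1-\eps)$. Batch $k$ consists of the packets arriving in $[\lceil(k-1)T\rceil,\lceil kT\rceil)$. Any $d$ consecutive batches have norm at most $gd+b+1$. Frame $k$ starts at the time $t_k$ at which batch $k$ is complete and frame $k-1$ has ended. Each node then hands over its waiting packets from batches $1,\dots,k$, up to a maximum of $g$. It never holds back more than $b+1$ of them, so \eqref{eq:input} holds.

The inputs do not depend on the random indices. Hence session $r$ has total overhead at most $C_1M+L^2\chi_r$, where the $\chi_r$ are independent indicators of mean at most $2L^{-4}$. Let $w_k=t_k-kT$, and let $o_k$ be the overhead of frame $k$. Since $T-g\ge\eps g$,
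\[
w_{k+1}\le\max\{1,\ w_k+o_k-\eps g\}.
\]
Take $C_0=C_1+1$. If frame $k$ belongs to session $r$, then
\[
w_k\le O(M)+\max_{r'\le r}\sum_{j=r'}^{r}(L^2\chi_j-1).
\]
Dominating the $\chi_j$ by i.i.d.\ indicators and using (T3), we get $\E w_k=O(M)$.

At time $t_k$ the backlog is at most $Z_r+n(b+1)+nw_k$, where $Z_r$ is the cost of session $r$. Each true queue changes by at most $1$ per slot. So $|Q(t)|\le Z_r+O(b+g+w_k)$ for $(k-1)T\le t\le kT$, and this has mean $O(M)$.
\end{proof}

In both schemes below an alarm costs $O(\log L)$ slots, so $Z\le L^2$ holds for large $L$.

\subsection{Complete Bipartite Graphs}

Let $g=\lceil C(b+\sqrt{b/\eps})\rceil$ with $C$ large, and let $m=\lfloor g^2/(\beta+3)\rfloor$. Each frame is one cell. Let $q_i$ be the backlog of node $i$ in the scheme just after the frame's packets are handed over. Draw a shared threshold $\theta$ uniformly from $\{2g+1,\dots,3g\}$. A left node is \emph{eager} if $q_i\ge\theta$, and a right node is \emph{eager} if $q_j\ge5g-\theta$.
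\begin{itemize}
\item[1.] Eager nodes transmit from the first slot on. A collision raises an alarm, and the frame is replayed with all left nodes transmitting.
\item[2.] Any other left node transmits from the second slot on, if it heard nothing in the first.
\item[3.] Any other right node transmits from the third slot on, if it heard nothing in the first two.
\end{itemize}
Without an alarm, all nodes of one side transmit for at least $g-2$ slots. The other side then has no eager node and stays silent.

\paraG{The backlog} We show by induction that at every frame start, for every edge $ij$,
\begin{equation}\label{eq:inv}
q_i+q_j\le5g+\beta+2.
\end{equation}
Consider a frame that removes fewer than $g$ packets from the edge, and let $i$ be the end that is served.

Suppose $q_i\ge g$. Then $i$ started late, so there was no alarm and neither end was eager. Thus $q_i+q_j<5g$, and at most $4g+2$ packets remain on the edge.

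Suppose $q_i<g$. Then at most $2$ packets remain at $i$. Without an alarm $j$ was not eager, so $q_j<3g$. With an alarm $j$ has an eager left neighbor, so $q_j\le3g+\beta+1\le4g$ by \eqref{eq:inv}. Again at most $4g+2$ packets remain.

Now apply \eqref{eq:input} from the last such frame, or from the start of the session. This gives \eqref{eq:inv} for the next frame.

\paraG{The overhead} An alarm requires $5g-\max_jq_j\le\theta\le\max_iq_i$, with $i$ ranging over the left side and $j$ over the right. By \eqref{eq:inv} this has probability at most $(\beta+3)/g$, whatever the past. So there are more than $2g$ alarms with probability at most $e^{-g/3}\le L^{-4}$. We may therefore take $M=O(g)$, with a constant independent of $C$. Since $\eps L=\Omega(\eps g^3/b)=\Omega(C^2g)$, Lemma~\ref{lem:session} gives the upper bound in (a).

\subsection{General Bipartite Graphs}

Fix $b$ and an integer $J\ge1$. Constants may now depend on both. Let $R$ be a large integer, and let $F_0=0$, $F_1=1,\dots$ be the Fibonacci numbers. For $0\le j\le J$ put
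\[
\gamma_j=R^{-F_{2j}},\qquad K=\sum_{i=0}^JR^{F_{2i+1}},\qquad f_j=\frac{R^{F_{2j+1}}}{K},\qquad g=32\beta R^{F_{2J+2}},\qquad\eta=\frac\beta g.
\]
Then $\gamma_0=1$, $Kf_0=R$, $f_J\ge1/2$ and $(K+1)\eta\le\gamma_J/16$. The Fibonacci recursion gives
\begin{equation}\label{eq:fib}
f_j\gamma_j=f_{j-1},\qquad Kf_j\gamma_j^2=\gamma_{j-1}\qquad(1\le j\le J).
\end{equation}
An \emph{epoch} consists of $K$ frames, and a session of $g$ epochs. We measure time in units of $g$ slots, so that a frame is the interval $[0,1]$.

\paraG{Demands and pairs} In a given frame, the \emph{demand} of a left node is $Y_i=z_i/g$, and that of a right node is $Y_j=1-z_j/g$. Add two symbols $\bot,\top$ with $Y_\bot=0$ and $Y_\top=1$. The \emph{pairs} are the edges $(i,j)$, directed from left to right, together with $(\bot,i)$ and $(i,\top)$ for all $i\in V$. The \emph{slack} of a pair $(a,c)$ in frame $k$ is $\xi_k=Y_c-Y_a$. By \eqref{eq:input},
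\begin{equation}\label{eq:slack}
\sum_{k\in I}\xi_k\ge-\eta\qquad\text{for every interval }I.
\end{equation}
A \emph{schedule} is a $0/1$ vector $s$ with $s_\bot=0$ and $s_\top=1$. Under it a left node transmits if $s_i=1$, and a right node transmits if $s_j=0$. There is no collision exactly when $s_a\le s_c$ for all pairs.

The \emph{balance} $D_i$ of a node is its total demand in the frames started so far, minus the total length of the completed cells with $s_i=1$. Put $D_\bot=0$ and $D_\top=H=4(n+1)R^2$.

\paraG{The scheme}
\begin{itemize}
\item[1.] Each frame draws a shared \emph{level} $j$ with probability $f_j$, and a shared uniform $\theta\in[0,1)$. It is cut into cells of length $\gamma_j$. Each demand is rounded to $X_a=\gamma_j\lfloor Y_a/\gamma_j+\theta\rfloor$.
\item[2.] Each cell starts with the schedule $x$ in which $x_a=1$ exactly when the cell lies in $[0,X_a]$. For a pair $(a,c)$, the cell is a \emph{conflict} if $x_a>x_c$ and a \emph{gap} if $x_a<x_c$.
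\item[3.] Every conflict raises an alarm. For each pair and each level, so do the first $R$ gaps of each epoch.
\item[4.] After an alarm the balances are announced. They cut $[0,H]$ into at most $n+1$ intervals. Take the first one of length at least $4R^2$. The cell is replayed with $s_a=1$ exactly when $D_a$ is at or above its upper end.
\end{itemize}
Step 3 uses only the available feedback. On an edge, a conflict is a collision in the first slot, and in a gap both ends are silent and each senses that the other is. Pairs containing $\bot$ or $\top$ concern a single node. Balances are multiples of $1/g$ and take $O(\log R)$ bits.

For a given pair, let $u_k$ be the total length of its gaps in frame $k$ for which it raises no alarm.

\begin{lemma}\label{lem:gaps}
With probability $1-e^{-\Omega(R)}$, every pair has at most $R$ conflicts in each epoch and satisfies $\sum_{k\in I}(u_k-\xi_k)\le2R^2$ for every interval $I$ of frames in the session.
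\end{lemma}
\begin{proof}
There are $\mathrm{poly}(R)$ choices of pair, epoch and interval, so we may fix them. Since $\xi_k\ge-\eta$, a frame has at most one conflict, and it has one with probability at most $\eta/\gamma_J\le1/K$. Frames are independent, so the first claim follows from (T1).

Let $o_k=(X_c-X_a)^+$ be the total length of the gaps in frame $k$. Given that the level is $j$, it is one of the two multiples of $\gamma_j$ nearest to $\xi_k^+$, and its mean is $\xi_k^+$. So its variance is at most $\gamma_j\min(\xi_k^+,\gamma_j)$, and it is positive with probability $\min(\xi_k^+,\gamma_j)/\gamma_j$.

For an epoch $e$ put $S_j=\sum_{k\in e}\min(\xi_k^+,\gamma_j)$. Let $h_e\in[0,1]$ be the length of the longest cell in $e$ that is a gap, or $0$ if there is none, and let $\mu_e=\E h_e$. The first gap of each level raises an alarm, so $\sum_{k\in e}u_k\le\sum_{k\in e}o_k-h_e$. For every $j$,
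\[
\mu_e\ge\gamma_j\big(1-e^{-f_jS_j/\gamma_j}\big)\ge\tfrac12\min(\gamma_j,f_jS_j).
\]
For $j\ge1$ we have $S_j\le S_{j-1}$ and $S_j\le K\gamma_j$. Hence \eqref{eq:fib} gives
\[
f_j\gamma_jS_j\le\min(\gamma_{j-1},f_{j-1}S_{j-1})\le2\mu_e.
\]
Also $f_0S_0\le R$, so $f_0\gamma_0S_0\le2R\mu_e$. Therefore
\begin{equation}\label{eq:var}
\sum_{k\in e}\operatorname{Var}o_k\le\sum_jf_j\gamma_jS_j\le4R\mu_e\le4R.
\end{equation}

Call $e$ \emph{tight} if $S_J<\gamma_J$, and \emph{loose} otherwise. In a tight epoch each frame has at most one gap, and the expected number of gaps is less than $1$. So all its $u_k$ vanish, except with probability $e^{-\Omega(R)}$. In a loose epoch $\mu_e\ge\gamma_J/4\ge4(K+1)\eta$.

The interval $I$ consists of whole epochs and at most two partial ones. A partial epoch contributes at most $\sum(o_k-\xi_k^+)+K\eta$ to our sum. By \eqref{eq:var} and (T1), this is at most $R+1$ except with probability $e^{-\Omega(R)}$.

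Suppose that $l$ of the whole epochs are loose, and let $\mu$ be the sum of their $\mu_e$. The tight ones form at most $l+1$ runs, and each run contributes at most $\eta$ by \eqref{eq:slack}. So the whole epochs contribute at most
\[
\sum_{e\text{ loose}}\ \sum_{k\in e}(o_k-\xi_k^+)\ -\sum_{e\text{ loose}}h_e\ +\ l(K+1)\eta+\eta.
\]
The first sum has variance at most $4R\mu$ and the second at most $\mu$. By (T1), except with probability $e^{-\Omega(R)}$, the first is at most $\mu/4+R^2$ and the second is at least $\mu/2-R$. Finally $l(K+1)\eta\le\mu/4$. The total over $I$ is at most $R^2+3R+3\le2R^2$.
\end{proof}

\paraG{Concluding the upper bound in (b)} Assume the event of Lemma~\ref{lem:gaps}. We claim that $W=D_a-D_c<4R^2$ at all times for every pair. Suppose this has held so far. Then in a replayed cell $s_a=s_c$, unless $W\le-4R^2$, in which case $s_a\le s_c$. So replays have no collisions.

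Over a frame, $W$ changes by the total length of the cells with $s_a<s_c$, minus $\xi_k$. Within a frame it stays within $2$ of its value before the frame. If that value is positive, then $s_a=s_c$ in all replays of the frame, and $W$ grows by at most $u_k-\xi_k$. Initially $W\le0$. Going back to the last frame boundary at which $W\le0$, we get $W\le2+2R^2+2$. This proves the claim.

The pairs $(\bot,i)$ and $(i,\top)$ now give $|D_i|=O(R^2)$. So over any interval, the packets handed to a node exceed the slots offered to it by $O(gR^2)$ at most, and the backlog is $O(gR^2)$. Each epoch has $O(R)$ alarms, so the overhead is also $O(gR^2)$.

Since $L=g^2K$ and $gK\ge R^{F_{2J+3}}$, Lemma~\ref{lem:session} applies with $M=O(gR^2)$ once $\eps R^{F_{2J+3}-2}$ exceeds a large constant. Hence
\[
\cB_G(\eps,b)=O\big(\eps^{-(F_{2J+2}+2)/(F_{2J+3}-2)}\big).
\]
The exponent tends to $(\sqrt5-1)/2$ as $J\to\infty$.

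\section{Proof of Theorem \ref{thm:main}: Lower Bounds}\label{sec:lower}

Fix an algorithm, possibly with shared random bits, whose worst-case backlog $B$ is finite. Giving both ends of an edge a packet in each of $\lfloor b/2\rfloor$ slots shows that $B\ge\lfloor b/2\rfloor$. Put $M=\lceil2B\rceil$ and $w=\lfloor b/8\rfloor$.

\subsection{Wasted Slots}

Fix a set $U\subseteq V$ with $\|\one_U\|\le3$ and a nonzero vector $a\in\mathbb Z_+^n$. Let $r=\max_{\sigma\in\cI(G)}a\cdot\sigma$. A slot is \emph{wasted} if the packets departing in it have total $a$-weight less than $r$. A \emph{block} is an arrival pattern of length $T$, supported on $U$, for which there are vectors $\lambda(\tau)$ with $\|\lambda(\tau)\|\le1$ and $a\cdot\lambda(\tau)=r$ such that
\[
\Big|A_i[0,t)-\sum_{\tau<t}\lambda_i(\tau)\Big|\le w\quad\text{for all }i\text{ and }t,\qquad A[0,T)=\sum_{\tau<T}\lambda(\tau).
\]

\begin{lemma}\label{lem:waste}
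Let $p=8r\eps T\le1$. There is a finite arrival sequence after which $|Q|\le M$ has positive probability and, conditionally on this event, every block of length $T$ causes a wasted slot with probability less than $p$.
\end{lemma}
\begin{proof}
Suppose not. Concatenate blocks, inserting slots without arrivals so that there are $\lceil jT\eps/(1-\eps)\rceil$ such slots before block $j+1$. Since $\eps T\le1$, any $d$ consecutive slots include at most $(1-\eps)d+2$ slots of blocks. Their arrivals have norm at most $(1-\eps)d+2+6w$, so the sequence is $(\eps,b)$-bounded.

At the start of each block $|Q|\le M$ has probability at least $1/2$. So we can choose each block in turn to cause a wasted slot with probability at least $p/2$. A block brings $a$-weight $rT$, and therefore raises $\E[a\cdot Q]$ by at least $p/2=4r\eps T$. The inserted slots lower it by at most $2r\eps T$ per block in the long run. Thus $\E[a\cdot Q]\to\infty$, a contradiction.
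\end{proof}

A \emph{situation} is an outcome of all random bits, past and future, drawn conditionally on the event in Lemma~\ref{lem:waste}. In a given situation the execution is a deterministic function of the block. Suppose there are $m$ blocks of which, in every situation, at least one causes a wasted slot. Then $mp>1$, and the same is trivially true if $p>1$. Hence
\begin{equation}\label{eq:union}
8r\eps Tm>1.
\end{equation}
For a deterministic algorithm the probabilities are $0$ or $1$, so \eqref{eq:union} holds with $m$ replaced by $1$.

\subsection{An Odd Cycle}

Let $U$ be a shortest odd cycle of $G$. It is induced; let its length be $2k+1$. Take $a=\one_U$, so that $r=k$. Let $1,2,3$ be consecutive nodes on it. For each of the six nonnegative integer triples with $x_1+x_2+x_3=2$, put
\[
\lambda=\frac k{2k+1}\one_U+\frac{x_1e_1+(x_2-2)e_2+x_3e_3}{4k+2},
\]
where $e_i$ is the $i$th unit vector. The first term is the average of the $2k+1$ maximum independent sets of the cycle. The numerator of the second is $x_1(e_1-e_2)+x_3(e_3-e_2)$, and each of $e_1-e_2$ and $e_3-e_2$ is a difference of two such sets. So $\lambda$ is a convex combination of these sets. Let $T=(4k+2)(M+1)$, and define a block by $A_i[0,t)=\lfloor\lambda_it\rfloor$.

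Suppose that in some situation none of the six blocks causes a wasted slot. We show by induction on time that all attempts are the same in the six executions. If they agree so far, then the next action of node $i\in\{1,2,3\}$ is a function $\phi_i(x_i)\in\{0,1\}$, and the actions of all other nodes do not depend on the block.

In a slot that is not wasted, $k$ nodes of $U$ succeed. They form a maximal independent set of the cycle, so no other node of $U$ attempts. Hence $\phi_1(x_1)+\phi_2(x_2)+\phi_3(x_3)$ is the same for all six triples. Comparing $(1,1,0)$, $(1,0,1)$ and $(0,1,1)$ shows that $\phi_i(1)-\phi_i(0)$ has a common value $d$. Comparing $(2,0,0)$ with $(1,1,0)$, and similarly for the other nodes, gives $\phi_i(2)-\phi_i(1)=d$. Thus $2d=\phi_i(2)-\phi_i(0)\in\{-1,0,1\}$. So $d=0$ and each $\phi_i$ is constant.

The departures from $U$ are therefore the same in all six executions. Node $1$ receives $2(M+1)$ more packets when $x_1=2$ than when $x_1=0$. But without waste each execution ends with at most $M$ packets in $U$, a contradiction. By \eqref{eq:union}, $48k\eps T>1$. So $B=\Omega(1/\eps)$, which completes (c).

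\subsection{An Edge}

Let $U=\{1,2\}$ be any edge and $a=\one_U$. Put $S=w\lceil(M+1)/w\rceil$ and $T=2S$. For integers $0\le x,y\le S$ with $|x-y|\le w$, block $(x,y)$ gives node $1$ a packet in each slot of $[x,x+S)$, and gives node $2$ a packet in each slot outside $[y,y+S)$. Consider the chain
\[
(0,0),\ (w,0),\ (w,w),\ (2w,w),\ \dots,\ (S,S),
\]
which has at most $3S/w$ blocks.

Suppose that in some situation none of them causes a wasted slot. Then exactly one of the two nodes attempts in each slot. Consecutive blocks differ at one node, so the first difference between their attempts could occur only at that node, which is impossible. All executions therefore have the same attempts.

In the first and last execution $Q_1+Q_2\le M$ throughout. Yet by time $S$ the arrivals at node $1$ differ by $S>M$, a contradiction. By \eqref{eq:union}, $48\eps S^2>w$. Since $S=O(B)$, we get $B=\Omega(\sqrt{b/\eps})$, which completes (a). For deterministic algorithms we get $16\eps S>1$, so $B=\Omega(1/\eps)$.

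Neither this argument nor the preceding one is affected if all nodes observe all attempts.

\subsection{An Induced Path on Four Nodes}

Let $G$ be bipartite but not complete bipartite. A shortest path between nonadjacent nodes of opposite sides begins with an induced path $1,2,3,4$. Write $\cN(i)$ for the set of neighbors of $i$, and let $U=\{1,4\}\cup\cN(1)\cup\cN(4)$. Let $a$ be the sum of $e_i+e_j$ over the edges $ij$ that contain $1$ or $4$. Then $r$ is the number of these edges, and a slot is wasted unless a packet leaves each of them.

For $x,y\in\{0,1\}^T$ with $y\le x$, define a block as follows. Node $1$ receives $x$ and its neighbors receive $1-x$. Node $4$ receives $1-y$ and its neighbors receive $y$. The arrivals of each slot form one of the independent sets $\{1\}\cup\cN(4)$, $\cN(1)\cup\{4\}$ and $\{1,4\}$, all of weight $r$.

While no slot is wasted, node $1$ succeeds whenever it attempts, and it hears all its neighbors whenever it is silent. Let $\Phi(x)\in\{0,1\}^T$ be its attempts when it is given arrivals $x$ and this feedback. Likewise let $1-\Psi(y)$ be the attempts of node $4$ under arrivals $1-y$. The maps $\Phi,\Psi$ depend on the situation. They are \emph{causal}: the output in a slot depends only on the input in earlier slots. If $p\le1$, Lemma~\ref{lem:waste} gives two properties.
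\begin{itemize}
\item[(P1)] For all $y\le x$, with probability at least $1-p$ the following holds: $\Psi(y)\le\Phi(x)$, and the sums of $x-\Phi(x)$ and of $y-\Psi(y)$ over every interval are at most $M$ in absolute value.
\item[(P2)] If $x$ and $\tilde x$ have equal totals and their partial sums differ by at most $1$, then $\Phi(x)=\Phi(\tilde x)$ with probability at least $1-2p$.
\end{itemize}
For (P1), note that without waste nodes $2$ and $3$ succeed in the slots marked by $1-\Phi(x)$ and $\Psi(y)$ respectively, while $Q_1+Q_2$ and $Q_3+Q_4$ stay constant. For (P2), compare the block $(x,x)$ with the block in which node $1$ alone is switched to $\tilde x$. The first difference in attempts could occur only at node $1$, and it would waste a slot in one of the two executions.

\begin{lemma}\label{lem:filter}
Fix an integer $D\ge6$. Let $R$ be a sufficiently large power of $4$, and let $K=R^D$. There is $T=O_D(K^{5/2}R^3)$ such that no random pair of causal maps on $\{0,1\}^T$ satisfies (P1) and (P2) with $M\le K^{3/2}R^{-8}$ and $p\le R^{-3}$.
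\end{lemma}

\paraG{Concluding the lower bound in (b)} Take the least admissible $R$ with $R^{3D/2-8}\ge M$. By Lemma~\ref{lem:filter}, $8r\eps T>R^{-3}$. So $\eps=\Omega(R^{-5D/2-6})$ and $B=\Omega(\eps^{-(3D-16)/(5D+12)})$, with constants depending on $G$ and $D$. The exponent tends to $3/5$ as $D\to\infty$. It remains only to prove the lemma.

\subsection{Proof of Lemma \ref{lem:filter}}

Suppose such maps exist. Asymptotics refer to $R\to\infty$ with $D$ fixed. All random inputs below are independent of $(\Phi,\Psi)$, so (P1) and (P2) apply to them.

\paraG{A random input} Let $H=\sqrt K$, which is a power of $2$. Divide time into $K$ frames of $W=K(R+1+DR^3H)+2$ slots each, and put $T=KW$. Regard the frames, in order, as the leaves of an $R$-ary tree of depth $D$. A \emph{segment} of level $j$ is the union of the $R^j$ frames below a vertex of height $j$. For a segment $I$ other than the root, let $I^-$ be the union of its earlier siblings.

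Draw independently and uniformly
\[
\omega_k\in\{0,1\},\qquad\rho_k\in\{0,\dots,RK-1\},\qquad t_I\in\{0,\dots,R^2H-1\},
\]
for all frames $k$ and all segments $I$ other than the root. In frame $k$ the input $x$ has ones in the last slot and in the first
\[
v_k=\rho_k+K\Big(\omega_k+\sum_{I:\,k\in I^-}t_I\Big)\le W-2
\]
slots, and zeros elsewhere.

Let $S_I(\omega)$ be the sum of $x-\Phi(x)$ over $I$, viewed as a function of $\omega$. Let $\omega^I$ be $\omega$ with the bits in $I$ flipped. For a uniformly random segment $I$ of level $j$, put
\[
u_j=KR^{j/2},\qquad a_j=\frac{u_j}{(\log R)^j},\qquad\pi_j=\Pr\big(|S_I(\omega)-S_I(\omega^I)|<a_j\big).
\]
We shall show by induction that $\pi_j=o(1)$ for all $j\le D$. Since $a_D>2M$, property (P1) gives $\pi_D\ge1-2p$, and this will be the contradiction.

\paraG{A single frame} Draw further fair bits $\chi_k$. Let $\tilde x$ have $v_k+\chi_k$ initial ones in frame $k$, and the value $1-\chi_k$ in the last slot of that frame. Then (P2) applies to $x$ and $\tilde x$. Let $\mathcal G_k$ be the event that $\Phi(x)$ and $\Phi(\tilde x)$ agree before frame $k$.

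Condition on everything except $\rho_k$ and $\chi_k$; this determines $\mathcal G_k$. Let $n_k$ count the values $\rho\le RK-2$ for which $\Phi(x)$ in frame $k$ differs between $\rho_k=\rho$ and $\rho_k=\rho+1$. By causality, $\Phi(\tilde x)$ in frame $k$ is the same for $(\rho_k,\chi_k)=(\rho,1)$ and for $(\rho+1,0)$. So for each counted $\rho$, one of these two outcomes makes $\Phi(x)$ and $\Phi(\tilde x)$ disagree in frame $k$. Summing over the frame of the first disagreement gives
\[
\sum_k\frac{\E[n_k\one_{\mathcal G_k}]}{2RK}\le2p.
\]

Flipping $\omega_k$ has the same effect as moving $\rho_k$ by $K$. The moved value leaves its range with probability $1/R$. With conditional probability at most $n_k/R$, it stays in range and the output in frame $k$ changes. If that output does not change, then the sum of $x-\Phi(x)$ over the frame changes by exactly $K=a_0$. Averaging over $k$, we obtain $\pi_0\le2p+1/R+4p=o(1)$.

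\paraG{The past has little influence} The induction step rests on the following claim.

\medskip\noindent\emph{Claim.} Let $I$ be a uniform segment of level $j<D$. Let $\omega,\omega'$ be bit vectors, each uniform given $I$, that agree up to the end of $I$ except on $I^-$. Suppose $(I,\omega,\omega')$ is independent of $\Phi$, $\Psi$, the $\rho$'s and the $t$'s. Then
\[
\Pr\big(|S_I(\omega)-S_I(\omega')|>2u_jR^{-3}\big)=O(R^{-2}).
\]

\begin{proof}
Let $x,x'$ be the two inputs, and let $E_I(x)$ be the sum of $\Phi(x)-\Psi(x)$ over $I$. When (P1) holds for $(x,x)$, these numbers are nonnegative and add up to at most $2M$ over the $K/R^j$ segments of level $j$. Put $\zeta=2u_jR^{-5}$. Since $R^{j/2}\le\sqrt K$, we have $2MR^j/K\le\zeta R^{-3}$. By Markov's inequality,
\begin{equation}\label{eq:excess}
\Pr\big(E_I(x)>\zeta\big)\le2R^{-3},
\end{equation}
and the same holds for $x'$. By causality we may now assume that $x$ and $x'$ agree after $I$.

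Write $t=t_I$, and let $x_m$ be the input $x$ with $t_I$ replaced by $m$. It increases with $m$, and on $I$ it does not depend on $m$. For $l\le l'$ let $\Lambda(l,l')$ be the sum of $\Phi(x_{l'})-\Psi(x_l)$ over $I$. Then
\begin{equation}\label{eq:split}
\Lambda(l,m)+\Lambda(m,l')=\Lambda(l,l')+E_I(x_m).
\end{equation}

Start from $[t-1,t+1]$ and double the interval repeatedly, extending it to the left or right by a fair coin, until its length is $H$. Except with probability $2R^{-2}$, the largest interval lies in the range of $t_I$. Given such a largest interval, the nested sequence arises by choosing a uniform half at each step.

Call the largest interval \emph{acceptable} if it is in range and $0\le\Lambda\le2M$ on it. Call an interval of the sequence with midpoint $m$ \emph{regular} if $\Lambda\ge0$ on both its halves and $E_I(x_m)\le\zeta$. Each midpoint is $t$ plus an offset independent of $t$. So it takes each value in range with at most the uniform probability, and \eqref{eq:excess} applies to it. Together with (P1), this shows that the largest interval is acceptable and all intervals are regular, except with probability $O(R^{-2}+R^{-3}\log H)=O(R^{-2})$.

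Let $b_i$ be the expectation of $\Lambda$ on the interval reached after $i$ halvings, restricted to the event that the largest interval is acceptable and the preceding $i$ intervals are regular. Then $b_0\le2M$, and \eqref{eq:split} gives $b_{i+1}\le(b_i+\zeta)/2$. So the last $b_i$ is at most $4M/H+\zeta\le3u_jR^{-5}$. By Markov's inequality, $\Lambda(t-1,t+1)\le u_jR^{-3}$ except with probability $O(R^{-2})$.

Finally, both $x$ and $x'$ lie between $x_{t-1}$ and $x_{t+1}$. Except with probability $4p$, each $z\in\{x,x'\}$ satisfies $\Psi(x_{t-1})\le\Phi(z)$ and $\Psi(z)\le\Phi(x_{t+1})$. By \eqref{eq:excess}, except with probability $O(R^{-2})$ the sums of $\Phi(x)$ and $\Phi(x')$ over $I$ lie in a common interval of length $\Lambda(t-1,t+1)+\zeta\le2u_jR^{-3}$. Since $x=x'$ on $I$, the claim follows.
\end{proof}

\paraG{Errors accumulate} Let $I$ be a uniform segment of level $j+1$, with children $I_1,\dots,I_R$. Let $\omega^\circ$ be an independent copy of $\omega$. Let $\omega_{(k)}$ equal $\omega^\circ$ on $I_k^-$ and $\omega$ elsewhere, and put
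\[
d_k=S_{I_k}\big(\omega_{(k)}\big)-S_{I_k}\big(\omega_{(k)}^{I_k}\big).
\]
Apply the claim to the pairs $(\omega,\omega_{(k)})$ and $(\omega^I,\omega_{(k)}^{I_k})$, and take a union bound over $k$. Except with probability $O(1/R)$,
\[
\Big|S_I(\omega)-S_I(\omega^I)-\sum_kd_k\Big|\le4u_jR^{-2}\le a_{j+1}.
\]

Condition on everything except the bits of $\omega$ in $I$. By causality, $d_k$ depends only on the bits in $I_k$, and it changes sign when they are all flipped. So the $d_k$ are conditionally independent and symmetric.

The expected number of $k$ with $|d_k|<a_j$ is $R\pi_j$. Hence, except with probability $2\pi_j$, at least $R/2$ of the $|d_k|$ are at least $a_j$. Given such absolute values, (T4) shows that $|\sum_kd_k|<2a_{j+1}$ has probability $O(a_{j+1}/(a_j\sqrt R))=O(1/\log R)$. Thus
\[
\pi_{j+1}\le2\pi_j+O(1/\log R).
\]
It follows that $\pi_D=o(1)$. This proves Lemma~\ref{lem:filter} and completes the proof of Theorem~\ref{thm:main}.

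\section{Discussion}

Sensing the neighbors is enough for full throughput \cite{SST}. Against shifting demand, however, it leaves a backlog that grows as a power of $1/\eps$, and the power separates three classes of graphs. The odd cycle and the induced path on four nodes are the two obstructions that define the classes.

We have not determined the exponent in the middle class. It lies between $0.6$ and $0.619$, and we do not know whether it is the same for all graphs in that class. We also do not know whether the bipartite bounds can be reached without knowledge of $G$, $\eps$ and $b$, or how the best constants depend on $n$.

\begin{thebibliography}{99}

\bibitem{ACKR} L. Anantharamu, B. S. Chlebus, D. R. Kowalski and M. A. Rokicki. Packet latency of deterministic broadcasting in adversarial multiple access channels. arXiv:1701.00186.

\bibitem{AAF} M. Andrews, B. Awerbuch, A. Fern\'andez, T. Leighton, Z. Liu and J. Kleinberg. Universal-stability results and performance bounds for greedy contention-resolution protocols. \emph{J. ACM} 48, 2001.

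\bibitem{AJS} M. Andrews, K. Jung and A. Stolyar. Stability of the max-weight routing and scheduling protocol in dynamic networks and at critical loads. \emph{STOC}, 2007.

\bibitem{BKRSW} A. Borodin, J. Kleinberg, P. Raghavan, M. Sudan and D. P. Williamson. Adversarial queuing theory. \emph{J. ACM} 48, 2001.

\bibitem{BBL} N. Bouman, S. Borst and J. van Leeuwaarden. Delay performance and mixing times in random-access networks. arXiv:1305.3774.

\bibitem{CKR} B. S. Chlebus, D. R. Kowalski and M. A. Rokicki. Maximum throughput of multiple access channels in adversarial environments. \emph{Distributed Computing} 22, 2009. arXiv:1801.00194.

\bibitem{CGJK} V. Cholvi, P. Garncarek, T. Jurdzi\'nski and D. R. Kowalski. Optimal packet-oblivious stable routing in multi-hop wireless networks. arXiv:1909.12379.

\bibitem{CK} A. Cornejo and F. Kuhn. Deploying wireless networks with beeps. \emph{DISC}, 2010.

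\bibitem{CT} M. G. Crandall and L. Tartar. Some relations between nonexpansive and order preserving mappings. \emph{Proc. Amer. Math. Soc.} 78, 1980.

\bibitem{Erdos} P. Erd\H{o}s. On a lemma of Littlewood and Offord. \emph{Bull. Amer. Math. Soc.} 51, 1945.

\bibitem{EKKRV} F. Erg\"un, S. Kannan, R. Kumar, R. Rubinfeld and M. Viswanathan. Spot-checkers. \emph{J. Comput. Syst. Sci.} 60, 2000.

\bibitem{GM} L. A. Goldberg and P. D. MacKenzie. Analysis of practical backoff protocols for contention resolution with multiple servers. \emph{J. Comput. Syst. Sci.} 58, 1999.

\bibitem{HLR} J. H{\aa}stad, T. Leighton and B. Rogoff. Analysis of backoff protocols for multiple access channels. \emph{SIAM J. Comput.} 25, 1996.

\bibitem{JW} L. Jiang and J. Walrand. A distributed CSMA algorithm for throughput and utility maximization in wireless networks. \emph{IEEE/ACM Trans. Netw.} 18, 2010.

\bibitem{Kingman} J. F. C. Kingman. Some inequalities for the queue GI/G/1. \emph{Biometrika} 49, 1962.

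\bibitem{KT} J. Kleinberg and \'E. Tardos. Approximation algorithms for classification problems with pairwise relationships: metric labeling and Markov random fields. \emph{J. ACM} 49, 2002.

\bibitem{Newman} I. Newman. Private vs.\ common random bits in communication complexity. \emph{Inform. Process. Lett.} 39, 1991.

\bibitem{RSS} S. Rajagopalan, D. Shah and J. Shin. Network adiabatic theorem: an efficient randomized protocol for contention resolution. \emph{SIGMETRICS}, 2009.

\bibitem{SNC} K. Seong, R. Narasimhan and J. M. Cioffi. Queue proportional scheduling via geometric programming in fading broadcast channels. \emph{IEEE J. Sel. Areas Commun.} 24, 2006.

\bibitem{SST} D. Shah, J. Shin and P. Tetali. Efficient distributed medium access. arXiv:1104.2380, 2011.

\bibitem{STT} D. Shah, D. N. C. Tse and J. N. Tsitsiklis. Hardness of low delay network scheduling. \emph{IEEE Trans. Inform. Theory} 57, 2011.

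\end{thebibliography}

\end{document}
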